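# Choosing Committees in the Presence of Outliers: Kernels and Complexity for All Combinations of Seven Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of a committee from approval votes when some voters may be discarded as outliers, under the minisum, disapproval and net disapproval rules. Dey, Misra and Narahari separated the FPT cases from the W[1]-hard ones for five parameters. They asked for the kernelization complexity of the problem, and for an extension to two further parameters: the maximum size of a vote and the maximum number of approvals of a candidate.

We answer both questions. For each rule and each subset of the seven parameters, we determine which of four alternatives holds: the problem has a polynomial kernel, it is FPT and WK[1]-hard, it is W[1]-hard and in XP, or it is para-NP-hard. The WK[1]-hard cases have no polynomial kernel unless NP ⊆ coNP/poly. We also give the complete classification when one or both new parameters are bounded by fixed constants. Along the way we show that Densest $k$-Subgraph is WK[1]-hard on cubic graphs.

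## 1 Introduction

In an approval election, each voter names the candidates that he or she finds acceptable. A standard way to elect a committee is to fix a measure of disagreement between a committee and a vote, and to minimize the total disagreement. For the measures considered here, this amounts to sorting the candidates by their numbers of approvals.

**Motivation.** A committee that suits most voters very well may be preferable to one that is best on average. Dey, Misra and Narahari [1] therefore allowed a given number of voters to be set aside, and showed that the resulting problem is hard. Their work leaves two natural questions. Which tractable cases can be preprocessed to polynomial size? And what changes when ballots are short, or when every candidate has few supporters?

**Our Framework.** An election has a set $\mathcal C$ of $m$ candidates and a set $\mathcal V$ of $n$ voters. Voter $v$ casts the vote $S_v\subseteq\mathcal C$, and votes may repeat. The score $s(X,v)$ of a committee $X$ is

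- $|X\triangle S_v|$ under *minisum*,
- $|X\setminus S_v|$ under *disapproval*,
- $|X\setminus S_v|-|X\cap S_v|$ under *net disapproval*.

We write $s(X,Y)=\sum_{v\in Y}s(X,v)$. The problem of [1] is the following.

> **$s$-Outliers**
> **Input:** An election and integers $1\le m^*\le m$, $1\le n^*\le n$ and $t$.
> **Question:** Are there $X\subseteq\mathcal C$ and $Y\subseteq\mathcal V$ with $|X|=m^*$, $|Y|\ge n^*$ and $s(X,Y)\le t$?

Such a pair $(X,Y)$ is a *solution*, and the voters outside $Y$ are its *outliers*. Put $\overline m=m-m^*$ and $\overline n=n-n^*$. Let $a$ be the maximum size of a vote, and let $b$ be the maximum number of approvals of a candidate. Our parameters are
$$\mathcal P=\{m^*,n^*,t,\overline m,\overline n,a,b\}.$$
Parameterizing by $\mathcal Q\subseteq\mathcal P$ means parameterizing by the sum of its members. Net disapproval scores can be negative, so the parameter $t$ always stands for $|t|$.

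### 1.1 Our Contributions

NP-completeness is stated in [1] for $a=b=3$. We first locate the exact boundary.

**Theorem 1.** *Under each of the three rules, $s$-Outliers is in P if $a\le1$, or $b\le 1$, or $a,b\le2$. It is NP-complete for $(a,b)=(2,3)$ and for $(a,b)=(3,2)$.*

For the main theorem, divide the parameters into four groups:
$$\{m^*,n^*,t\},\qquad\{\overline m,\overline n\},\qquad\{a\},\qquad\{b\}.$$
The *rank* of $\mathcal Q$ is the number of groups it meets. We call $\mathcal Q$ *mixed* if it meets both of the first two groups.

Since $a\le m$ and $b\le n$, nothing changes if we add $a$ to a set containing $\{m^*,\overline m\}$, or add $b$ to a set containing $\{n^*,\overline n\}$. A set is *closed* once these additions have been made. The *level* of a closed set equals its rank, with the following exceptions.

- Under disapproval, the level is 4 if $\mathcal Q$ contains $\{t,\overline m,\overline n\}$, $\{t,\overline n,a\}$ or $\{t,\overline m,b\}$.
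- Under minisum, the level is 4 if $\mathcal Q$ contains $\{t,\overline n\}$ or $\{t,\overline m,b\}$. Every other set containing $\{t,b\}$ has level 3.

**Theorem 2.** *Fix one of the three rules, and parameterize $s$-Outliers by a closed set $\mathcal Q\subseteq\mathcal P$.*

1. *At level 4, the problem has a polynomial kernel.*
2. *At level 3, it is FPT and WK[1]-hard.*
3. *At level at most 2, it is W[1]-hard and WK[1]-hard. It is para-NP-hard if $\mathcal Q\subseteq\{a,b\}$, if $\mathcal Q=\{t\}$ under disapproval or net disapproval, or if $\mathcal Q=\{n^*\}$ under net disapproval. Otherwise it is in XP.*

This covers all $3\cdot2^7$ combinations of a rule and a parameter set. Unless NP ⊆ coNP/poly, a polynomial kernel exists exactly at level 4. Under the conjecture of Hermelin et al. [12], the same holds for polynomial Turing kernels.

The kernel classification is new even for the five parameters of [1]. For those, level 4 means that $\mathcal Q$ contains all of $m^*,\overline m,n^*,\overline n$, or contains $\{t,\overline n\}$ under minisum, or contains $\{t,\overline m,\overline n\}$ under disapproval.

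Our last theorem treats constant bounds on $a$ or $b$, in all cases that Theorem 1 does not place in P.

**Theorem 3.** *Fix $A,B\in\{2,3,\dots\}\cup\{\infty\}$, not both 2 and not both infinite. Under any of the three rules, restrict $s$-Outliers to elections with $a\le A$ and $b\le B$, and parameterize it by $\mathcal Q\subseteq\mathcal P$.*

1. *If $\mathcal Q$ is mixed, the problem has a polynomial kernel, whose degree may depend on $A$ and $B$.*
2. *Otherwise, obtain $\mathcal Q'$ from $\mathcal Q$ by adding $a$ if $A$ is finite and $b$ if $B$ is finite. Every conclusion of Theorem 2 for $\mathcal Q'$ holds for the restricted problem.*

### 1.2 Related Work

The closest result is the five-parameter classification of [1], which leaves open one case under disapproval. The abstract of its published version [2] announces the dichotomy for all three rules, so we claim no novelty for the fixed-parameter tractability of that case. Kernelization and the parameters $a,b$ are the future directions of [1] that we settle. That paper also gives polynomial algorithms for minisum when $a\le1$ or $b\le1$, and mentions partial progress on bounded $a$ or $b$. Boucher, Lo and Lokshtanov [4] study the minisum problem without a prescribed committee size. Yang and Wang [17] study combined parameters for other approval rules, without outliers.

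Our proofs do not depend on those of [1], and one side claim there needs correction. Lemma 6 of [1] asserts W[1]-hardness of net disapproval for $\{\overline m,\overline n\}$ with $t=0$ and $b=2$. Its construction adds candidates whom everyone approves, so it does not preserve $b=2$. By Theorem 2, that case is FPT.

When $a=2$, the problem contains Densest $k$-Subgraph. NP-hardness of that problem at degree three is known [5, 10], and it already gives the hardness part of Theorem 1. Koana et al. [13] study kernels for it and its relatives on sparse graphs, including lower bounds at bounded degree. We need the stronger statement that it is WK[1]-hard on graphs that are exactly 3-regular.

We use several known techniques:

- replacement of vertices by binary trees and of edges by long paths (compare [13]), and expander replacement [16];
- short identifiers [8] and polynomial designs [15];
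- random separation [7] and the high-degree rule of Buss [6];
- the observation that an instance with very long numbers can be solved by brute force [11].

Our padding for net disapproval develops the dummy candidates and votes of [1, Lemma 5].

## 2 Preliminaries

**Approval Voting.** Let $e(X,Y)=\sum_{v\in Y}|X\cap S_v|$. All three scores have the form
$$s(X,v)=w_v-\gamma|X\cap S_v|,$$
where $(w_v,\gamma)$ is $(m^*+|S_v|,2)$ for minisum, $(m^*,1)$ for disapproval and $(m^*,2)$ for net disapproval. Put $w'_v=w_v-\gamma|S_v|$. Then $s(X,v)=w'_v+\gamma|S_v\setminus X|$.

Given $X$, a best $Y$ can be found by sorting, and vice versa. We may assume $|t|\le mn+1$. The *approval graph* joins each voter to the candidates that he or she approves. To *transpose* an instance is to exchange the roles of voters and candidates in this graph, and to exchange $m^*$ with $n^*$.

**Lemma 1.**

1. *In a yes-instance, $m^*\le2a+|t|$ and $n^*\le2b+|t|$.*
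2. *Let $(X,Y)$ be a solution with $|Y|$ minimum. If $|Y|>n^*$, then the rule is net disapproval, $m^*<2a$, and $|Y|\le\min\{2b,|t|\}$.*
3. *Instances with $m^*\ge2an^*$ can be solved in polynomial time.*
4. *Minisum instances with $n^*>t$ can be solved in polynomial time.*

*Proof.* Under every rule, $s(X,Y)\ge m^*|Y|-2e(X,Y)$. Also $e(X,Y)\le\min\{a|Y|,bm^*\}$. Hence
$$s(X,Y)\ge|Y|(m^*-2a)\quad\text{and}\quad s(X,Y)\ge m^*(|Y|-2b).\tag{1}$$
This gives part 1.

In part 2, minimality forces every voter of $Y$ to have a negative score. So the rule is net disapproval, and (1) gives $m^*<2a$ and $|Y|<2b$. Dropping one voter leaves a score of at most $1-|Y|$, which must exceed $t$. Thus $|Y|\le|t|$.

In part 3, we may take $|Y|=n^*$ by part 2, and any $n^*$ votes fit inside one committee. The optimum is therefore the sum of the $n^*$ smallest values $w'_v$.

In part 4, some voter of $Y$ has score zero. It suffices to try each vote of size $m^*$ as the committee. ∎

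**Algorithmic Terminology.** See [9] for FPT, XP, W[1] and para-NP. We call a quantity *small* if it is bounded by a polynomial in the parameter. A *polynomial kernel* maps an instance, in polynomial time, to an equivalent instance of small size. Our problem is NP-complete, so it suffices to output a small instance of any fixed problem in NP and then reduce back.

All hardness proofs start from Clique, with a graph $G$ on $N$ vertices and a clique size $K$. We put $\lambda=\lceil\log_2N\rceil$ and $q_0=\binom K2$. After solving trivial cases and adding disjoint edges, we may assume $K\ge4$, $N\ge K+4$ and $|E(G)|>q_0$.

Clique is W[1]-hard for the parameter $K$, and WK[1]-complete for the parameter $K\log N$ [12]. Consequently, a problem is WK[1]-hard if Clique reduces to it in polynomial time with parameter polynomial in $K\lambda$. A WK[1]-hard problem has no polynomial kernel unless NP ⊆ coNP/poly, and is conjectured in [12] to have no polynomial Turing kernel.

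We use two published constructions.

- **Expanders [3].** There is a constant $h>0$ such that, for every sufficiently large even $g_0$, one can construct in time polynomial in $g_0$ a cubic graph on $g_0$ vertices in which at least $h|S|$ edges leave each set $S$ with $|S|\le g_0/2$.
- **Universal sets [14].** For a set $U$ and $r\le|U|$, one can construct in time $2^{O(r)}|U|^{O(1)}$ a family of 2-colorings of $U$ that realizes every coloring of every $r$-subset.

## 3 Classical Complexity: NP-hardness Results

The reductions pass through the following regular problem.

**Definition 1.** A *packing instance of type $(\alpha,\beta)$* consists of an election $\mathcal E$ with $\mu$ candidates and $\nu$ votes, and integers $p,q$ with $2\alpha\le p\le\mu-2\alpha$ and $1\le q<\nu$. Every vote has size exactly $\alpha$, and every candidate has exactly $\beta$ approvals. The instance is *positive* if some set of $p$ candidates contains $q$ of the votes.

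We turn a packing instance into an instance of $s$-Outliers in one of three forms.

| Form | Election | Sizes | Threshold $r$ |
|---|---|---|---|
| I | $\mathcal E$ | $m^*=p,\ n^*=q$ | $\alpha q$ |
| II | $\mathcal E$ | $\overline m=p,\ \overline n=q$ | $\alpha\nu-\beta p$ |
| III | $\mathcal E$ with each vote complemented | $\overline m=p,\ n^*=q$ | $(\mu-p)q$ |

Their transposes $\mathrm I^T,\mathrm{II}^T,\mathrm{III}^T$ keep the same $r$. In each of the six forms, all votes have equal size, so all $w_v$ have a common value $w$. We set $t=wn^*-\gamma r$.

**Lemma 2.** *The packing instance is positive if and only if the resulting instance has a solution. This holds for all six forms under minisum and disapproval, and for forms $\mathrm I,\mathrm I^T,\mathrm{II},\mathrm{II}^T$ under net disapproval.*

*Proof.* By Lemma 1(2), we may require $|Y|=n^*$. For net disapproval this uses $m^*\ge2a$ in forms I and II, and $n^*\ge2b$ in their transposes. The question is then whether $e(X,Y)\ge r$ can be achieved, and this question is invariant under transposition.

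Let $X_0$ consist of $p$ candidates and $Y_0$ of $q$ voters of $\mathcal E$. We have $e(X_0,Y_0)\le\alpha q$, with equality exactly when $X_0$ contains every vote of $Y_0$. This settles form I.

In form II, the number of approvals between the complements of $X_0$ and $Y_0$ is $\alpha\nu-\beta p-\alpha q+e(X_0,Y_0)$. In form III, the number between the complement of $X_0$ and $Y_0$ is $(\mu-p)q-\alpha q+e(X_0,Y_0)$. Each reaches $r$ exactly when $e(X_0,Y_0)=\alpha q$. ∎

Substitution gives the following target scores.

| Form | Minisum | Disapproval | Net disapproval |
|---|---|---|---|
| I | $q(p-\alpha)$ | $q(p-\alpha)$ | $q(p-2\alpha)$ |
| $\mathrm I^T$ | $p(q+\beta)-2\alpha q$ | $q(p-\alpha)$ | $q(p-2\alpha)$ |
| III | $q(p-\alpha)$ | $0$ | not used |
| $\mathrm{III}^T$ | not needed | $0$ | not used |

*Table 1: Values of $t$.*

**Lemma 3.** *Clique reduces in polynomial time to packing instances of type $(2,3)$ with $p$ and $q$ polynomial in $K\lambda$.*

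*Proof.* We construct a cubic graph, whose vertices will be the candidates and whose edges will be the votes. The *excess* of a graph is its number of edges minus its number of vertices.

*Step 1: maximum degree three.* Put
$$L=2q_0(\lambda+1)+1,\qquad p_1=(q_0+1)L-1,\qquad q_1=p_1+q_0-K.$$
For each vertex $v$ of $G$, take a complete binary tree of depth $\lambda$ and attach a path of $L$ further vertices to its root. Call this tree $T_v$. For each edge $uv$, join a depth-$\lambda$ leaf of the binary tree of $u$ to one of the binary tree of $v$ by a path with $L$ inner vertices, called a *link*. No leaf is used twice. The resulting graph $H_1$ has maximum degree three.

We claim that $G$ has a $K$-clique if and only if some $p_1$ vertices of $H_1$ induce at least $q_1$ edges.

Given a clique, take its $q_0$ links and the paths from their ends to the roots. This connected subgraph has at most $q_0L+2q_0(\lambda+1)=p_1$ vertices. Its excess is $q_0-K$, since each link contributes $1$ and each subtree contributes $-1$. Its component has at least $(q_0+K)L>p_1$ vertices. So we can add neighbors one at a time until there are $p_1$ vertices, without lowering the excess.

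Conversely, take an induced subgraph with $p_1$ vertices and excess at least $q_0-K>0$. Repeatedly delete vertices of degree at most one, which does not lower the excess. What remains contains each link either entirely, with both ends, or has none of its inner vertices.

Suppose it contains $j$ links and meets $i$ trees. Then $j\le q_0$, because $(q_0+1)L>p_1$. Its part in each of the $i$ trees is a nonempty forest, so $j-i\ge q_0-K$. In particular $i\le K$. As $j\le\binom i2$, we obtain $i(i-3)\ge K(K-3)>0$. This forces $i=K$ and $j=q_0$, so the links form a clique of $G$.

The claim also holds for a disjoint union of copies of $H_1$, by the same argument applied to copies of $G$.

*Step 2: regularity.* Put $M=p_1^2$ and $D=3M$. Take $6M$ copies of $H_1$ and give every edge multiplicity $M$. For each vertex $u$ of $H_1$, place a simple $(3-\deg u)M$-regular bipartite graph on its $6M$ copies. This yields a $D$-regular multigraph $H_2$.

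Any $p_1$ vertices induce fewer than $M$ of the added edges. So $G$ has a $K$-clique if and only if some $p_1$ vertices of $H_2$ induce at least $Mq_1$ edges. By regularity, this says that some set of $p_1$ vertices has a cut of size at most
$$\kappa=Dp_1-2Mq_1>0.$$

*Step 3: a gadget.* Put $R=\lceil2/h\rceil+1$. Take a cubic expander on $g_0=O(\kappa+D)$ vertices. Choose $g_0>R\kappa$ large enough that $D$ edges at pairwise distance at least $2R$ can be selected greedily. Subdivide each selected edge once, and call the new vertices *terminals*. The resulting connected graph $\Gamma$ has $g=g_0+D$ vertices.

Let $\delta(S)$ be the size of the cut of $S$ in $\Gamma$. We claim that whenever $|S|\le g/2$,
$$|S|\le R\,\delta(S)\qquad\text{and}\qquad S\text{ contains at most }\delta(S)\text{ terminals.}\tag{2}$$

For the first statement, let $U$ be a side of the cut containing at most half of the original vertices. By expansion it contains at most $\delta(S)/h$ of them. Each terminal in $U$ has a neighbor in $U$ or is incident with a cut edge, and distinct terminals have disjoint neighborhoods. Thus $|S|\le|U|\le(2/h+1)\delta(S)$.

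For the second statement, we may assume that $S$ induces a connected graph, because cuts add over components. The case of at most one terminal follows from the connectivity of $\Gamma$. If $S$ contains $j\ge2$ terminals, it contains $j$ disjoint paths of $R$ vertices, one starting at each terminal. Then $jR\le|S|\le R\delta(S)$. This proves (2).

*Step 4: a cubic graph.* Replace every vertex of $H_2$ by a copy of $\Gamma$, attaching its $D$ edges to distinct terminals. The result $H_3$ is cubic. Put $p=p_1g$. A set of $p_1$ vertices of $H_2$ gives a set of $p$ vertices of $H_3$ with the same cut size.

Conversely, take $p$ vertices of $H_3$ with a cut of size at most $\kappa$. In each copy of $\Gamma$, move the smaller part $S$ to the other side. This removes $\delta(S)$ cut edges and, by (2), creates at most $\delta(S)$. Also by (2), at most $R\kappa<g$ vertices move in total. The new set is a union of copies of $\Gamma$ whose size differs from $p_1g$ by less than $g$. It therefore consists of exactly $p_1$ copies, and gives a set of $p_1$ vertices of $H_2$ with a cut of size at most $\kappa$.

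So $G$ has a $K$-clique if and only if some $p$ vertices of $H_3$ induce at least $q=(3p-\kappa)/2$ edges. Here $q=p_1|E(\Gamma)|+Mq_1$ is a positive integer. Since $H_3$ has at least $6p_1^2g\ge p+4$ vertices, the inequalities of Definition 1 hold. Finally, $p$ and $q$ are polynomial in $K\lambda$. ∎

Densest $k$-Subgraph asks whether some $k$ vertices induce a given number of edges. Lemma 3 gives the following.

**Corollary 1.** *Densest $k$-Subgraph, parameterized by $k$, is WK[1]-hard on cubic graphs.*

**Proof of Theorem 1.** Membership in NP is clear. Hardness follows from Lemma 3 and forms I and $\mathrm I^T$.

In the remaining cases, the approval graph is a forest of stars or a disjoint union of paths and cycles. It therefore has treewidth at most two. The objective $\sum_{v\in Y}w_v-\gamma e(X,Y)$ is a sum of vertex terms and edge terms. We minimize it in polynomial time by dynamic programming over a tree decomposition. A state records which vertices of the bag are chosen, and how many candidates and voters have been chosen so far. ∎

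## 4 Parameterized Complexity Results

### 4.1 FPT algorithms

For a mixed set that contains $a$ or $b$, we can confine the search to a shortlist on one side of the election.

**Lemma 4.** *Let $\mathcal Q$ be closed and mixed, and let it contain $a$ or $b$. In polynomial time we can solve the instance or do the following.*

1. *If $a\in\mathcal Q$, find a small set $C_0\subseteq\mathcal C$ such that a yes-instance has a solution with $X\subseteq C_0$.*
2. *If $a\notin\mathcal Q$, find a small set $V_0\subseteq\mathcal V$ and a set $F\in\{\emptyset,\mathcal V\setminus V_0\}$ such that a yes-instance has a solution with $Y\setminus V_0=F$.*

*In particular, the problem is FPT.*

*Proof.* Whenever we ask for more candidates or voters than exist, we take all of them.

(1) The set $\mathcal Q$ contains $m^*$, $t$ or $n^*$. By Lemma 1(1) and (3), we may assume that $m^*$ is small. If $\overline m\in\mathcal Q$, take $C_0=\mathcal C$.

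Otherwise $\overline n\in\mathcal Q$. Let $C_0$ consist of the $m^*+a\overline n$ most approved candidates, and consider a solution with $X\not\subseteq C_0$. At least $m^*$ members of $C_0$ are approved by no outlier, and one of them lies outside $X$. It has at least as many approvals from $Y$ as any candidate outside $C_0$. We exchange it for a member of $X\setminus C_0$ and repeat.

(2) Here $b\in\mathcal Q$. Suppose first that $\mathcal Q$ contains $n^*$ or $t$. By Lemma 1(1), we may assume that $n^*$ is small. If $\overline n\in\mathcal Q$, take $V_0=\mathcal V$ and $F=\emptyset$.

Otherwise $\overline m\in\mathcal Q$. By Lemma 1(2), we may require $|Y|\le y=\max\{n^*,2b\}$. Let $V_0$ consist of the $y+b\overline m$ voters with the smallest $w'_v$, and let $F=\emptyset$. At most $b\overline m$ voters approve a candidate outside $X$. So at least $y$ voters $u\in V_0$ satisfy
$$s(X,u)=w'_u\le w'_v\le s(X,v)\qquad\text{for all }v\notin V_0.$$
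As long as $Y\not\subseteq V_0$, one such $u$ lies outside $Y$ and can replace a member of $Y\setminus V_0$.

Now suppose that $\mathcal Q$ contains neither $n^*$ nor $t$. Then $m^*\in\mathcal Q$. As $\mathcal Q$ is closed and $a\notin\mathcal Q$, we have $\overline m\notin\mathcal Q$, so $\overline n\in\mathcal Q$. Let $V_0$ consist of the $\overline n+bm^*$ voters with the largest $w_v$, and let $F=\mathcal V\setminus V_0$. At most $bm^*$ voters approve a member of $X$. So at least $\overline n$ voters $u\in V_0$ satisfy
$$s(X,u)=w_u\ge w_v\ge s(X,v)\qquad\text{for all }v\notin V_0.$$
As long as some outlier lies outside $V_0$, one such $u$ is in $Y$, and the two can exchange roles.

Trying all subsets of $C_0$ or $V_0$ gives an FPT algorithm. ∎

**Lemma 5.** *For each $x\in\{m^*,n^*,t,\overline m,\overline n\}$, the problem is FPT for $\{a,b,x\}$.*

*Proof.* By Lemma 1(1) and (3), it suffices to treat $x\in\{m^*,\overline m,\overline n\}$. Accordingly, we search for the set $Z=X$, $Z=\mathcal C\setminus X$ or $Z=\mathcal V\setminus Y$. It has at most $x$ elements and lies on one side of the approval graph. That graph has maximum degree $\Delta=\max\{a,b\}$.

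The *signature* of $Z$ consists of $|Z|$ and the numbers $\sigma_{d,j}$ for $1\le j\le d\le\Delta$. Here $\sigma_{d,j}$ counts the vertices on the other side that have degree $d$ and exactly $j$ neighbors in $Z$. The counts for $j=0$ follow from these by subtraction. There are at most $(x+1)(x\Delta+1)^{\Delta^2}$ signatures.

The signature determines the best score attainable with $Z$. If $Z$ consists of candidates, it determines the multiset of pairs $(|S_v|,|S_v\cap X|)$. If $Z$ consists of voters, it determines $|Y|$ and the multiset of the candidates' approval counts from $Y$, and hence also $\sum_{v\in Y}w_v$.

Call two vertices on the side of $Z$ *close* if they have a common neighbor. Each is close to at most $\Delta^2$ others. Take a universal family of red–blue colorings of this side for subsets of size $x(\Delta^2+1)$, or all colorings if the side is smaller than that. In one of them, $Z$ is red and all other vertices close to a member of $Z$ are blue. Then $Z$ is a union of components of the closeness graph on the red vertices.

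Distinct components have disjoint neighborhoods, so their signatures add. For each coloring, a subset-sum dynamic program over the components finds one union for every attainable signature with size at most $x$. We evaluate each union of admissible size. ∎

**Lemma 6.** *Under minisum, the problem is FPT for $\{t,b\}$.*

*Proof.* Suppose $m^*>t$. In a solution, some committee member is approved by all of $Y$, since otherwise the score is at least $m^*$. This leaves at most $m2^b$ choices for $Y$.

Suppose $m^*\le t$. A vote of size greater than $2t$ scores more than $t$ against every committee. We delete all such votes and apply Lemma 5. ∎

### 4.2 Polynomial Kernels

**Lemma 7.** *Suppose Lemma 4 returns a shortlist of size $c$. In polynomial time, we can compute an equivalent instance of a problem in NP whose size is polynomial in $c$ and $\tau$. Here*
$$\tau=\min\{bc+a+1,\ (a+1)(c+1)^a\}\ \text{ for }C_0,\qquad\tau=(b+1)(c+1)^b\ \text{ for }V_0.$$

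*Proof.* If $2^c\le mn$, exhaustive search takes polynomial time. Otherwise every number recorded below has $O(c)$ bits.

Given $C_0$, let the *type* of a voter be $(S_v\cap C_0,|S_v|)$. At most $\tau$ types occur. For the first bound, note that at most $bc$ votes meet $C_0$, and the other votes have at most $a+1$ types. Record the types, their multiplicities and $m^*,n^*,t$. A certificate consists of $X\subseteq C_0$ and the number of voters chosen from each type.

Given $V_0$, let the type of a candidate be its set of supporters in $V_0$ together with its number of supporters in $F$. Again at most $\tau$ types occur. Record the types, their multiplicities, the values $w_v$ for $v\in V_0$, and the numbers $|F|$, $\sum_{v\in F}w_v$, $m^*$, $n^*$ and $t$. A certificate consists of $Y\cap V_0$ and the number of candidates chosen from each type.

In both cases, the certificate can be checked from the recorded data in polynomial time. ∎

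Lemmas 4(1) and 7 give a polynomial kernel for every closed set of rank 4. We next treat the exceptional sets. In the next two lemmas, an instance with $t<0$ is rejected at once.

**Lemma 8.** *Under disapproval, the problem has a polynomial kernel for each of $\{t,\overline m,\overline n\}$, $\{t,\overline n,a\}$ and $\{t,\overline m,b\}$.*

*Proof.* Join each voter to the candidates that he or she does *not* approve. We must delete at most $\overline m$ candidates and at most $\overline n$ voters so that at most $t$ edges remain. We may say "at most" because further deletions do no harm.

Put $d=t+\overline m+\overline n$. A vertex of degree greater than $d$ must be deleted. We delete such vertices and lower the appropriate budget, rejecting if it becomes negative. Afterwards a yes-instance has at most $t+d^2$ edges, so we reject if there are more. Removing isolated vertices leaves a small instance of a problem in NP. This proves the first case.

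For $\{t,\overline n,a\}$, delete all candidates outside the shortlist of Lemma 4(1). The scores of the remaining committees do not change, and $\overline m$ becomes small. So the first case applies.

The third case follows by transposition, which preserves the score $m^*n^*-e(X,Y)$. ∎

**Lemma 9.** *Under minisum, the problem has a polynomial kernel for $\{t,\overline n\}$ and for $\{t,\overline m,b\}$.*

*Proof.* Consider $\{t,\overline n\}$. By Lemma 1(4), we may assume $n\le t+\overline n$. For each voter $u$, form a subinstance by keeping only the voters $v$ with $|S_u\triangle S_v|\le t$. By the triangle inequality, any two votes of a solution are at distance at most $t$. So the instance has a solution if and only if some subinstance does.

In a subinstance, all but at most $nt$ candidates are approved either by everyone or by no one.

- While more than $t$ candidates are approved by everyone, every solution selects one of them. They are interchangeable, so we delete one and decrease $m^*$ by one.
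- While more than $t$ candidates are approved by no one, every solution omits one of them, so we delete one.

We discard a subinstance that has fewer than $n^*$ voters or an impossible committee size, allowing size zero. What remains is a disjunction of at most $n$ instances, each with at most $n$ voters and $(n+2)t$ candidates. This is a small instance of a problem in NP.

Now consider $\{t,\overline m,b\}$. If $m^*\le t$, then $m^*,\overline m,a,b$ are all small, and the kernel for rank 4 applies. Otherwise, delete all votes of size less than $m^*-t$, since they score more than $t$. The number of remaining votes is at most
$$\frac{bm}{m^*-t}\le b(1+t+\overline m).$$
So $\overline n$ is now small, and the first case applies. ∎

### 4.3 W[1]-hardness and WK[1]-hardness Results

We need two more families of packing instances.

**Lemma 10.** *Clique reduces in polynomial time to packing instances of each of the following kinds:*

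1. *instances with $\alpha=2$, $p=K$ and $q=q_0$;*
2. *instances with $q=q_0$ and with $\mu$ polynomial in $K\lambda$.*

*Proof.* (1) Take $2N$ copies of $G$. For each vertex $v$, place an $(N-\deg v)$-regular bipartite graph on its $2N$ copies. The result is $N$-regular. The added edges lie in no triangle, so it has a $K$-clique exactly when $G$ does. Use its vertices as candidates and its edges as votes.

(2) Choose a prime $\pi$ with $\binom{K+1}2\lambda<\pi\le2\binom{K+1}2\lambda$. Assign to the vertices $v$ of $G$ distinct polynomials $f_v$ over $\mathbb F_\pi$, of degree at most $\lambda$ and with constant term zero.

Let $G'$ have vertex set $V(G)\times[K]\times\mathbb F_\pi$. Join $(u,i,y)$ to $(v,j,y)$ whenever $uv\in E(G)$ and $i\ne j$. Then $G'$ has a $K$-clique exactly when $G$ does.

The candidates are the elements of $[K]\times\mathbb F_\pi^2$. Associate with the vertex $(v,i,y)$ the set
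$$\Lambda_{v,i,y}=\{(i,x,f_v(x)+y):x\in\mathbb F_\pi\}.$$
Sets of distinct vertices share at most $\lambda$ elements, and sets of adjacent vertices are disjoint. Each edge of $G'$ casts the union of the sets of its two ends, so $\alpha=2\pi$.

For each $v$, a candidate with first coordinate $i$ lies in $\Lambda_{v,i,y}$ for exactly one $y$. The vertex $(v,i,y)$ has degree $(K-1)\deg_Gv$. So every candidate has exactly $2(K-1)|E(G)|$ approvals.

Put $p=K\pi$ and $q=q_0$. With $\mu=K\pi^2$, the inequalities of Definition 1 hold. A $K$-clique of $G'$ gives $p$ candidates that contain $q$ votes. Conversely, the sets of any $K+1$ vertices have a union of size at least
$$(K+1)\pi-\tbinom{K+1}2\lambda>p.$$
So if $p$ candidates contain $q_0$ votes, the corresponding edges have at most $K$ ends and form a $K$-clique. ∎

The next lemma transfers hardness to net disapproval while making the target zero.

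**Lemma 11.** *A disapproval instance can be transformed in polynomial time into an equivalent net disapproval instance with target $0$ and with the same $\overline m$ and $\overline n$. Moreover, we can ensure either one of the following:*

1. *the new number of required non-outliers is $2n^*+1$;*
2. *the new committee size is $2m^*+1$.*

*Proof.* We may assume $0\le t\le mn$, since the other cases are trivial. No approvals other than those listed are added.

(1) Put $z=2m+2t$. Add $2z-2t-m^*\ge z$ new candidates. Add $n^*$ voters who approve all the new candidates, and one voter who approves exactly $z$ of them. The committee size becomes $2z-2t\ge2m$, and we require $2n^*+1$ non-outliers.

A committee omits $\overline m\le m$ candidates. So each new voter approves at least $z-m\ge m$ of its members. Each old voter approves at most $m$ members and has a nonnegative score. Hence some optimal choice of non-outliers consists of all the new voters and a set $Y$ of exactly $n^*$ old voters.

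From these non-outliers, each new candidate receives at least $n^*$ approvals, and each old candidate at most $n^*$. So some optimal committee consists of all the new candidates and a set $X$ of $m^*$ old ones.

The voters of $Y$ and the first $n^*$ new voters together score $2m^*n^*-2e(X,Y)$. The last new voter scores $-2t$. The total is
$$2\bigl(m^*n^*-e(X,Y)-t\bigr),\tag{3}$$
which is nonpositive exactly when $(X,Y)$ solves the disapproval instance.

(2) Put $z=2n+2t$. Add $2z-2t-n^*\ge z$ new voters. Add $m^*$ candidates approved by all the new voters, and one candidate approved by exactly $z$ of them. The committee size becomes $2m^*+1$, and we require $2z-2t$ non-outliers.

There are at most $\overline n\le n$ outliers. So each new candidate keeps at least $z-n\ge n$ approvals, while each old candidate has at most $n$. Hence some optimal committee consists of all the new candidates and a set $X$ of $m^*$ old ones.

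Against this committee, every new voter scores $1$ or $-1$, and every old voter scores at least $1$. So it is optimal to take all the new voters and a set $Y$ of exactly $n^*$ old ones. The new voters score $-2t-n^*$ in total, and $Y$ scores $n^*(2m^*+1)-2e(X,Y)$. The sum is again (3). ∎

**Lemma 12.** *Under each rule, the problem is WK[1]-hard for every parameter set in Table 2, and also W[1]-hard in rows 1–7. Rows 1 and 3 hold with $a=2$, and rows 2 and 4 with $b=2$. Rows 12 and 13 hold with $(a,b)=(2,3)$, and also with $(a,b)=(3,2)$.*

| Row | Parameters | Add $t$ under | Source | Form | Padding for N |
|---|---|---|---|---|---|
| 1 | $m^*,n^*,t,a$ | | Lemma 10(1) | I | |
| 2 | $m^*,n^*,b$ | D, N | Lemma 10(1) | $\mathrm I^T$ | |
| 3 | $\overline m,\overline n,a$ | | Lemma 10(1) | II | |
| 4 | $\overline m,\overline n,b$ | | Lemma 10(1) | $\mathrm{II}^T$ | |
| 5 | $\overline m,n^*,t$ | | Lemma 10(1) | III | Lemma 11(1) |
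| 6 | $m^*,\overline n$ | D, N | Lemma 10(1) | $\mathrm{III}^T$ | Lemma 11(2) |
| 7 | $\overline m,\overline n$ | N | Lemma 10(1) | II | Lemma 11(1) |
| 8 | $m^*,\overline m,n^*,t,a$ | | Lemma 10(2) | I | |
| 9 | $m^*,\overline m,\overline n,a$ | N | Lemma 10(2) | II | Lemma 11(2) |
| 10 | $m^*,n^*,\overline n,b$ | D, N | Lemma 10(2) | $\mathrm I^T$ | |
| 11 | $\overline m,n^*,\overline n,b$ | N | Lemma 10(2) | $\mathrm{II}^T$ | Lemma 11(1) |
| 12 | $m^*,n^*,t,a,b$ | | Lemma 3 | I or $\mathrm I^T$ | |
| 13 | $\overline m,\overline n,a,b$ | | Lemma 3 | II or $\mathrm{II}^T$ | |

*Table 2: Hard parameter sets. D stands for disapproval and N for net disapproval.*

*Proof.* Apply the indicated form to the indicated source. Where padding is listed, obtain the net disapproval instance by padding the disapproval instance. Lemmas 2 and 11 give correctness.

It remains to bound the parameters. Every listed occurrence of $t$ is either bounded by Table 1 or made zero by padding.

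In rows 1–7, each listed size parameter is at most $2\max\{p,q\}+1$, and each listed $a$ or $b$ equals 2. All parameters are thus polynomial in $K$.

In rows 8 and 9, we have $a\le m\le2\mu+1$, and the remaining size parameter equals $q$. In rows 10 and 11, we have $b\le n\le2\mu+1$, and again the remaining size parameter equals $q$. In rows 12 and 13, the sizes are $p$ and $q$, and $\{a,b\}=\{2,3\}$. All parameters in rows 8–13 are thus polynomial in $K\lambda$. ∎

**Lemma 13.** *The problem is NP-hard with $t=0$ under disapproval and under net disapproval. It is NP-hard with $n^*=1$ under net disapproval.*

*Proof.* Row 5 of Table 2 proves the first sentence.

For the second, take as candidates the vertices of $G$ and $K-3$ dummies. Each edge casts a vote consisting of its two ends and all the dummies. Set $m^*=2K-3$, $n^*=1$ and $t=-q_0$.

Everyone approves the dummies, so we may assume that the committee consists of all the dummies and $K$ vertices. An edge with $j$ ends in the committee then scores $3-2j$. This is $-1$ for $j=2$ and positive otherwise. So the target can be met exactly when $G$ has a $K$-clique. ∎

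### 4.4 Proofs of the Main Theorems

Algorithms and kernels for a parameter set carry over to its supersets. Hardness carries over to its subsets.

**Proof of Theorem 2.** *Level 4.* Lemmas 4(1) and 7 handle rank 4. Lemmas 8 and 9 handle the exceptions.

*Level 3.* Suppose first that the rule is minisum and $\{t,b\}\subseteq\mathcal Q$. Then $\mathcal Q$ contains neither $\overline m$ nor $\overline n$, or its level would be 4. Lemma 6 and row 12 of Table 2 apply.

In every other case, the rank is 3. If $\mathcal Q$ is not mixed, it contains $a$, $b$ and a further parameter. Then Lemma 5 gives an FPT algorithm, and row 12 or 13 gives hardness.

If $\mathcal Q$ is mixed, it contains exactly one of $a,b$, and Lemma 4 gives an FPT algorithm. For hardness there are two cases.

1. Suppose $a\in\mathcal Q$. As $\mathcal Q$ is closed, it does not contain both $n^*$ and $\overline n$. If $\overline n\notin\mathcal Q$, use row 8. If $\overline n\in\mathcal Q$, the definition of level allows $t\in\mathcal Q$ only under net disapproval, so row 9 applies.
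2. Suppose $b\in\mathcal Q$. Then $\mathcal Q$ does not contain both $m^*$ and $\overline m$. If $\overline m\notin\mathcal Q$, use row 10, noting that the minisum case with $t\in\mathcal Q$ has already been handled. If $\overline m\in\mathcal Q$, the definition of level allows $t\in\mathcal Q$ only under net disapproval, so row 11 applies.

*Level at most 2.* There are three cases.

1. If $\mathcal Q$ contains both $a$ and $b$, it equals $\{a,b\}$. The reduction in Theorem 1 has constant parameter, so it gives both kinds of hardness.
2. If $\mathcal Q$ contains exactly one of $a,b$, it is not mixed. Under minisum it does not contain $\{t,b\}$. So one of rows 1–4 applies.
3. If $\mathcal Q$ contains neither, it has at most one of $m^*,\overline m$ and at most one of $n^*,\overline n$. If $\overline n\notin\mathcal Q$, use row 1 or 5. If $\overline n\in\mathcal Q$ and $\overline m\notin\mathcal Q$, use row 6. If both belong to $\mathcal Q$, use row 7. In the last two cases, the definition of level excludes $t$ under each rule for which the row omits it.

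Theorem 1 and Lemma 13 give all the stated para-NP-hardness results. We show that every other set is in XP.

If $\mathcal Q$ contains $m^*$, $\overline m$ or $\overline n$, enumerate the committees or the sets of outliers.

Suppose $n^*\in\mathcal Q$. By Lemma 1(2), we can enumerate $Y$ if the rule is not net disapproval, or if $\mathcal Q$ also contains $t$ or $b$. If $\mathcal Q$ also contains $a$, Lemma 1(3) bounds $m^*$. This leaves only $\{n^*\}$ under net disapproval.

Finally, suppose $t\in\mathcal Q\subseteq\{t,a,b\}$. If $a\in\mathcal Q$, Lemma 1(1) bounds $m^*$. If $b\in\mathcal Q$, parts 1 and 2 of Lemma 1 bound $|Y|$. Under minisum, Lemma 1(4) bounds $n^*$. This leaves only $\{t\}$ under the other two rules. ∎

**Proof of Theorem 3.** Define $\mathcal Q'$ as in the statement, whether or not $\mathcal Q$ is mixed.

Suppose $\mathcal Q$ is mixed. Apply Lemma 4 to the closure of $\mathcal Q'$, and then apply Lemma 7. If $A$ is finite, we obtain $C_0$ with $\tau\le(A+1)(c+1)^A$. Otherwise $B$ is finite. We then obtain either $C_0$ with $a$ small and $\tau\le Bc+a+1$, or $V_0$ with $\tau\le(B+1)(c+1)^B$. In each case $\tau$ is small. The restricted problem is NP-hard by Theorem 1, so the compressed instance can be mapped back into it.

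Suppose $\mathcal Q$ is not mixed. Then $\mathcal Q'$ is closed and has level at most 3. The algorithms of Theorem 2 apply unchanged. For the lower bounds, note that the restriction permits $(a,b)=(2,3)$ or $(a,b)=(3,2)$.

At level 3, we use row 12 or 13. If $\mathcal Q'\subseteq\{a,b\}$, we use Theorem 1. This is the only para-NP-hard case that can occur, since $\mathcal Q'$ contains $a$ or $b$.

In all remaining cases, $\mathcal Q'$ contains exactly one of $a,b$, and the other is unrestricted. One of rows 1–4 applies, with the parameter in $\mathcal Q'$ equal to 2. ∎

## 5 Concluding Remarks and Future Directions

We have determined the existence of polynomial kernels, FPT algorithms and XP algorithms for every combination of the seven parameters, under the usual complexity assumptions. The classification extends to all constant bounds on $a$ and $b$. Under net disapproval, the line between kernelizable, FPT and W[1]-hard cases depends on the rank alone. The other two rules are easier only for a few sets that contain the target score.

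**Future Directions.** We have not optimized the sizes of the kernels. In particular, it would be interesting to find the best dependence of their degree on $A$ and $B$ in Theorem 3. One could also add the maximum numbers of *disapprovals* per voter and per candidate as parameters. This would cover the variant $|S_v\setminus X|$ of disapproval, whose equivalence with $|X\setminus S_v|$ in [1] does not preserve $a$ and $b$.
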